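# A Short Proof of the Inefficiency of the Sample Variance in Mixture Sampling for Gaussian Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mixture importance sampling estimator of the probability that the maximum of a nondegenerate normal vector, of fixed dimension at least two, exceeds a high level. Botev, Mandjes and Ridder proved that, for a fixed sample size $n\ge2$, the sample variance of this estimator has a relative error that diverges with the level. We give a shorter, self-contained proof, which consists of one application of the Cauchy–Schwarz inequality and one comparison of univariate normal tails. An elementary upper bound then recovers their rate of divergence and identifies the growing sample sizes for which the divergence persists.

**Keywords.** Rare event simulation; Gaussian maxima; Sample variance; Second moment method.

## 1 Introduction

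Let $\boldsymbol X\sim\mathsf N(\boldsymbol a,\Sigma)$ be a normal vector of dimension $d\ge2$, with positive definite covariance matrix and density $\phi(\boldsymbol x;\boldsymbol a,\Sigma)$. We keep $d$, $\boldsymbol a$ and $\Sigma$ fixed, and are interested in

$$\ell(\gamma)\stackrel{\text{def}}{=}\mathbb P\Big(\max_{1\le i\le d}X_i>\gamma\Big),\qquad\gamma\uparrow\infty.$$

Denote the number of exceedances and its mean by

$$N=N(\boldsymbol X)\stackrel{\text{def}}{=}\sum_{i=1}^d\mathbb I\{X_i>\gamma\},\qquad \alpha(\gamma)\stackrel{\text{def}}{=}\mathbb E[N]=\sum_{i=1}^d\mathbb P(X_i>\gamma).$$

We usually drop the argument $\gamma$. The method of Adler et al. (2008), which Owen et al. (2019) trace back to Karp and Luby (1983), uses the estimator

$$\breve\ell=\frac{\alpha}{N(\boldsymbol X)},\qquad \boldsymbol X\sim m(\boldsymbol x)\stackrel{\text{def}}{=}\frac{N(\boldsymbol x)\,\phi(\boldsymbol x;\boldsymbol a,\Sigma)}{\alpha}.$$

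A subscript $m$ will indicate sampling from this mixture density. We have $\mathbb E_m[\breve\ell]=\mathbb P(N\ge1)=\ell$. Also $\mathbb{V}ar_m(\breve\ell)>0$, since $N=1$ and $N=2$ both have positive probability.

Given independent replications $\breve\ell_1,\dots,\breve\ell_n$ with average $\bar\ell$, the sample variance and the usual measure of its accuracy are

$$S_n^2=\frac1n\sum_{k=1}^n(\breve\ell_k-\bar\ell)^2,\qquad R_n(\gamma)\stackrel{\text{def}}{=}\frac{\mathbb{V}ar_m(S_n^2)}{\mathbb{V}ar_m^2(\breve\ell)}.$$

The main theoretical result of Botev et al. (2015, Proposition 1) is that $R_n(\gamma)\to\infty$ for fixed $n$, although $\breve\ell$ itself has vanishing relative error. The conditions $d\ge2$ and $n\ge2$ are implicit in their statement, as otherwise $S_n^2$ is identically zero.

Their proof, the only one we are aware of, has four ingredients. It expands the residual $\alpha-\ell$ by inclusion–exclusion. It finds the orders of the centered moments of $\breve\ell$ by splitting over the values of $N$. It inserts these into the fourth-moment formula for $\mathbb{V}ar_m(S_n^2)$, quoted from L'Ecuyer et al. (2010). Finally, it needs $\alpha-\ell=o(\alpha)$, which the authors support with the bivariate tail asymptotics of Hashorva and Hüsler (2003).

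Botev et al. (2015) also remark, by way of motivation, that $S_n^2=0$ with high probability. In this article we show (Section 2) that this remark leads directly to a proof. The first three ingredients are replaced by the classical second moment inequality $(\mathbb E Z)^2\le\mathbb P(Z\ne0)\,\mathbb E[Z^2]$. The fourth is replaced by the standard device of bounding a joint exceedance by an exceedance of the average. Neither tool is new, and the asymptotic independence of normal extremes goes back to Sibuya (1960). Our contribution is the shorter route to the result.

The original proof also gives $\alpha/(\alpha-\ell)$ as the order of $R_n$. We recover this order too (Section 3), from bounds whose constants depend on neither $n$ nor $d$.

Related failures of empirical variances are studied by Botev et al. (2017) for sums of log-normals, and by Chatterjee and Diaconis (2018) for general importance sampling. Ben Gal (2026) uses outcomes that rarely appear in a sample to limit the accuracy of distribution-free upper confidence bounds on the relative variance.

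## 2 Inefficiency of the sample variance

The sample shows no variability unless some replication has two or more exceedances. The relevant quantity is therefore

$$q=q(\gamma)\stackrel{\text{def}}{=}\mathbb P_m(N\ge2)\in(0,1).$$

**Proposition 1 (Diverging Relative Error; Botev et al., 2015).** *Let $d\ge2$ and let $\Sigma$ be positive definite. For every mean $\boldsymbol a$ and every fixed $n\ge2$,*

$$\lim_{\gamma\uparrow\infty}\frac{\mathbb{V}ar_m(S_n^2)}{\mathbb{V}ar_m^2(\breve\ell)}=\infty.$$

*Proof:* If all $n$ replications have $N=1$, then $S_n^2=0$. Hence $\mathbb P_m(S_n^2>0)\le nq$, and by the Cauchy–Schwarz inequality,

$$\big(\mathbb E_m[S_n^2]\big)^2=\big(\mathbb E_m[S_n^2\,\mathbb I\{S_n^2>0\}]\big)^2\le nq\,\mathbb E_m\big[(S_n^2)^2\big].$$

Since $\mathbb E_m[S_n^2]=(1-1/n)\,\mathbb{V}ar_m(\breve\ell)$, this gives

$$R_n\ge\Big(1-\frac1n\Big)^2\Big(\frac1{nq}-1\Big).\tag{1}$$

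It remains to show that $q\to0$. We have $N\le d$, and if two coordinates exceed $\gamma$ then so does their average. Thus, with $X_k$ a coordinate of largest variance,

$$q=\frac{\mathbb E[N\,\mathbb I\{N\ge2\}]}{\alpha}\le d\sum_{i<j}\frac{\mathbb P\big(\tfrac12(X_i+X_j)>\gamma\big)}{\mathbb P(X_k>\gamma)}.\tag{2}$$

Each average has strictly smaller variance than $X_k$, because

$$\mathbb{V}ar\Big(\frac{X_i+X_j}{2}\Big)=\frac{\Sigma_{ii}+\Sigma_{jj}}{2}-\frac{\mathbb{V}ar(X_i-X_j)}{4}<\Sigma_{kk}.$$

A normal variable $G$ with any mean and variance $s^2>0$ satisfies[^1] $\gamma^{-2}\log\mathbb P(G>\gamma)\to-1/(2s^2)$. Every term in (2) therefore tends to zero. $\square$

[^1]: For a standard normal $Z$ and $x\ge0$ we have $(2\pi)^{-1/2}e^{-(x+1)^2/2}\le\mathbb P(Z>x)\le e^{-x^2/2}$. For the lower bound, integrate the density over $[x,x+1]$. The upper bound is Markov's inequality applied to $e^{xZ}$.

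The same lines show that the divergence is exponential in $\gamma^2$, whatever the means and variances. Let $\sigma^2=\max_i\Sigma_{ii}$, and let $\tau^2<\sigma^2$ be the largest variance of an average in (2). Then (1) and (2) give, for fixed $n\ge2$,

$$\liminf_{\gamma\uparrow\infty}\frac{\log R_n(\gamma)}{\gamma^2}\ge\frac1{2\tau^2}-\frac1{2\sigma^2}>0.$$

The proof also covers a singular $\Sigma$ with positive diagonal and all pairwise correlations below one, if we define $\mathrm d\mathbb P_m=(N/\alpha)\,\mathrm d\mathbb P$. In that case $\mathbb{V}ar(X_i-X_j)$ is still positive, and an average with zero variance contributes nothing to (2) for large $\gamma$. The limit is then taken along levels at which $\mathbb{V}ar_m(\breve\ell)>0$, so that $R_n$ is defined.

## 3 Quantifying the rate of divergence

We return to positive definite $\Sigma$ and show that the bound (1) has the correct order. Write $r\stackrel{\text{def}}{=}\alpha-\ell$, and let $f=\Theta(g)$ mean that $f/g$ lies between two positive constants for all large $\gamma$.

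**Proposition 2 (Order of the Relative Error).** *Let $d\ge2$ and let $\Sigma$ be positive definite. For every $\gamma$ and every $n\ge2$,*

$$\frac r\alpha\le q\le\frac{2r}{\alpha},\qquad R_n\le\frac{16}{(1-q)^2}\Big(\frac1{nq}+1\Big).\tag{3}$$

*Consequently $R_n=\Theta(\alpha/r)$ for fixed $n\ge2$. If $n=n(\gamma)\ge2$ varies with $\gamma$, then $R_n\to\infty$ if and only if $nr/\alpha\to0$.*

*Proof:* Under $m$, the variable $\alpha-\breve\ell$ has mean $r$. It is zero when $N=1$ and lies in $[\alpha/2,\alpha]$ when $N\ge2$. Hence $\alpha q/2\le r\le\alpha q$, which is the first claim.

Let $K\sim\mathsf{Bin}(n,q)$ count the replications with $N\ge2$. Then $S_n^2\le n^{-1}\sum_k(\breve\ell_k-\alpha)^2\le\alpha^2K/n$, so that

$$\mathbb{V}ar_m(S_n^2)\le\frac{\alpha^4\,\mathbb E_m[K^2]}{n^2}\le\alpha^4\Big(\frac qn+q^2\Big).$$

With probability $2q(1-q)$, exactly one of two replications has $N=1$, and the two then differ by at least $\alpha/2$. Hence

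$$\mathbb{V}ar_m(\breve\ell)=\tfrac12\,\mathbb E_m\big[(\breve\ell_1-\breve\ell_2)^2\big]\ge\tfrac14\,\alpha^2q(1-q).$$

Dividing the first display by the square of the second completes (3). The remaining assertions follow from (1), (3) and $q\to0$. $\square$

**Example 1 (Standard Margins).** Suppose that $\boldsymbol a=\boldsymbol 0$ and that $\Sigma$ is a positive definite correlation matrix with largest off-diagonal entry $\rho_*$. For this case Botev et al. (2015) obtain a rate of the form $\gamma\exp(c\gamma^2)$. The factor $\gamma$ requires the order of the bivariate tail, a special case of Hashorva and Hüsler (2003). For completeness we include the usual derivation.

For a pair with correlation $\rho$, put $Q(x,y)=(x^2-2\rho xy+y^2)/(2(1-\rho^2))$. Substituting $(x,y)=(\gamma+s/\gamma,\gamma+t/\gamma)$ in the bivariate density gives, for $\gamma>0$,

$$\mathbb P(X_i>\gamma,X_j>\gamma)=\frac{e^{-\gamma^2/(1+\rho)}}{2\pi\gamma^2\sqrt{1-\rho^2}}\int_0^\infty\!\!\int_0^\infty\exp\Big(-\frac{s+t}{1+\rho}-\frac{Q(s,t)}{\gamma^2}\Big)\,\mathrm ds\,\mathrm dt.$$

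The integral tends to $(1+\rho)^2$ by monotone convergence. The event $\{N\ge2\}$ is the union of these finitely many joint exceedances, so

$$\alpha q=\mathbb E[N\,\mathbb I\{N\ge2\}]=\Theta\big(\gamma^{-2}e^{-\gamma^2/(1+\rho_*)}\big).$$

Mills' ratio gives $\alpha=\Theta(\gamma^{-1}e^{-\gamma^2/2})$. By Proposition 2, for fixed $n\ge2$,

$$R_n=\Theta(1/q)=\Theta\Big(\gamma\exp\Big(\frac{\gamma^2}{2}\,\frac{1-\rho_*}{1+\rho_*}\Big)\Big).\qquad\square$$

## 4 Concluding remarks

The sample variance of the mixture estimator is inefficient for the same reason as the crude Monte Carlo estimator of a rare-event probability: it is zero outside a rare event. The density $m$ makes one exceedance certain, but $S_n^2$ is positive only if some replication has a second one, and this remains rare under $m$.

The Cauchy–Schwarz step used neither normality nor the particular form of $S_n^2$. Any statistic $V$ with finite variance that vanishes when all replications have $N=1$ satisfies

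$$\mathbb{V}ar_m(V)\ge\Big(\frac1{nq}-1\Big)\big(\mathbb E_m[V]\big)^2.$$

The jackknife, bootstrap and batch means estimators of the variance of $\bar\ell$ are all of this kind, so none of them has bounded relative error when $nq\to0$.
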